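# The Price of Confidence in Lazy Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online convex optimization against an oblivious adversary, where the player may change her decision at most $S$ times in $T$ rounds. Randomization is known to reduce the regret from about $T/\sqrt S$ to $T/S$ for convex losses, and from about $T/S$ to $T/S^2$ for strongly convex losses, but these gains have been established only in expectation. We determine how reliable they can be made. In any fixed dimension, and for $\alpha\in(0,1/2)$ bounded away from $1/2$, the smallest failure probability with which regret $T/S^{1-\alpha}$ can be guaranteed is $\exp(-\Theta(\alpha^2S))$. The same law governs regret $T/S^{2-2\alpha}$ for strongly convex losses. In particular, confidence is almost free: in dimension $d$, for $d\le S\le\sqrt{dT}$, we obtain regret $\widetilde O(\sqrt d\,T/S)$ and $\widetilde O(dT/S^2)$ respectively, under a hard switching budget, with probability $1-\exp(-\Omega(S/\log^2S))$. The upper bounds hold on every convex body and require no smoothness.

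## 1 Introduction

In online convex optimization (OCO), a player repeatedly picks a point $w_t$ in a convex set $W\subset\mathbb R^d$ and then pays $f_t(w_t)$ for a convex function $f_t$ that she could not see in advance. After $T$ rounds she is judged by her regret,
$$\mathcal R_T=\sum_{t=1}^Tf_t(w_t)-\min_{w\in W}\sum_{t=1}^Tf_t(w).$$
When every change of decision carries an overhead, as in rerouting traffic or redeploying a model, it is natural to allow only $S\ll T$ changes. Sherman and Koren (2021) named this problem *lazy OCO*.

Unlike ordinary OCO, the lazy problem rewards randomization. A deterministic player, or any player facing an adaptive adversary, cannot beat regret of order $T/\sqrt S$ for convex losses (Chen et al., 2020), or $T/S$ for strongly convex losses (Sherman and Koren, 2021). Against an oblivious adversary, randomized players achieve roughly $T/S$ and $T/S^2$ (Anava et al., 2015; Sherman and Koren, 2021; Agarwal et al., 2023a,b).

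These faster rates bound the expected regret. A user who runs the algorithm once needs the regret and the number of switches to be small on that same run, except with some probability $\delta$. How does the achievable regret depend on $\delta$? This question also measures how much the faster rates rely on obliviousness, since a guarantee with $\delta\ll2^{-b}$ survives an adversary who learns $b$ bits about the player's coins.

For prediction with expert advice, the bounds of Altschuler and Talwar (2018) grow polynomially with $\log(1/\delta)$. One might therefore guess that the answer for convex losses is $(T/S)\sqrt{\log(1/\delta)}$, which interpolates between the two known rates. We show that this guess is far too pessimistic. Up to logarithmic factors, the regret does not grow at all until $\log(1/\delta)$ is nearly as large as $S$, and we determine how it grows after that.

### 1.1 Our contributions

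- *Regret upper bounds.* For $d\le S\le\sqrt{dT}$ and $\alpha\in(0,1/2]$, we give a player who never exceeds $S$ switches and, with probability $1-e^{-\Omega(\alpha^2S)}$, has regret
$$\widetilde O\Big(\frac{\sqrt d\,T}{S}\Big(\frac Sd\Big)^{\alpha}\Big)\ \text{ for convex losses},\qquad \widetilde O\Big(\frac{dT}{S^2}\Big(\frac Sd\Big)^{2\alpha}\Big)\ \text{ for strongly convex losses}.$$
At $\alpha=1/\log S$, the first bound matches the expected regret of Agarwal et al. (2023b) up to logarithmic factors, and fails with probability only $e^{-\Omega(S/\log^2S)}$.

- *Regret lower bounds.* For $\alpha$ bounded away from $1/2$ and $T=\Omega(S^2/d)$, every player with $S$ switches suffers regret of these orders with probability $\Omega(S^{-4})e^{-O(\alpha^2S)}$ on some linear, respectively quadratic, loss sequence. No assumption is made on the player's decision distributions. Together with the upper bounds, this determines the logarithm of the optimal failure probability up to a constant factor.

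- *Partially adaptive adversaries.* The oblivious rates persist against an adversary who obtains $O(S/\log^2S)$ arbitrary bits of information about the player's randomness.

**Table 1.** Regret with $S\lesssim\sqrt T$ switches, suppressing logarithms and the dimension. New results are in bold.

| Guarantee | Convex | Strongly convex |
|---|---|---|
| In expectation | $T/S$ | $T/S^2$ |
| **Failure probability $e^{-\Omega(S/\log^2S)}$** | $\boldsymbol{T/S}$ | $\boldsymbol{T/S^2}$ |
| **Optimal failure probability $e^{-\Theta(\alpha^2S)}$** | $\boldsymbol{T/S^{1-\alpha}}$ | $\boldsymbol{T/S^{2-2\alpha}}$ |
| Deterministic | $T/\sqrt S$ | $T/S$ |

Our results are information-theoretic. The algorithm uses exact integrals against log-concave measures, and we do not analyze running time. We have not optimized constants or logarithmic factors, and we leave open the behavior of the optimal failure probability as $\alpha\to1/2$.

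### 1.2 Key ideas and techniques

We start from a player who freezes a Gibbs distribution on $W$ for a whole block of rounds. Her deficit relative to continual updating is proportional to the variance of the block's total loss. This variance is a squared Hilbert norm, and the identity
$$\Big\|\sum_i x_i\Big\|^2=\sum_i\|x_i\|^2+2\sum_i\langle x_1+\dots+x_{i-1},x_i\rangle \tag{1}$$
shows that the deficit can be won back by betting that the losses will keep their recent direction. We apply (1) at about $\log(S/d)$ scales. Placing every bet would take too many switches, so we place a random subset and enlarge the stakes accordingly.

Two further ideas make this reliable. First, the stakes grow by a factor $1+\varepsilon$ from each scale to the next finer one. On every loss sequence, this leaves a surplus of order $\varepsilon$ times the total amount at risk. Second, the surplus goes into a reserve that absorbs all sampling errors, and bets are sampled at a rate inversely proportional to the reserve. The reserve can then never run out, so the regret bound holds on every run. Its logarithm drifts upward by about $\varepsilon^2$ per bet, so $y$ extra switches occur with probability $e^{-\Omega(\varepsilon^2y)}$. The growing stakes cost a factor $(S/d)^{O(\varepsilon)}$ in regret.

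The lower bound uses a walk with momentum of order $\alpha$ at every scale, which covers distance $r$ in about $r^{2-2\alpha}$ steps. The player could profit from this momentum. However, an adversary who saw her decisions could cancel the profit by changing the law of the walk at a divergence cost of only $O(\alpha^2)$ per switch. An oblivious adversary does the same by chance, with probability roughly $e^{-O(\alpha^2S)}$.

### 1.3 Additional related work

**Experts.** Low-switching algorithms with guarantees in expectation are due to Kalai and Vempala (2005), Geulen et al. (2010) and Devroye et al. (2013). Altschuler and Talwar (2018) used restarts to control regret and switches simultaneously with high probability. Theirs is the closest earlier treatment of our question. In their model the player must choose a single expert, whereas our algorithm relies on the ability to average.

**Online convex optimization.** Sherman and Koren (2021, corrected version) and Agarwal et al. (2023a) obtain expected regret $\widetilde O(\sqrt T+dT/S)$ and $\widetilde O(d^2T/S^2)$ for smooth losses. Agarwal et al. (2023b) improve the former to $\widetilde O(\sqrt T+\sqrt d\,T/S)$ without smoothness. They also give a tail bound for the number of switches, while their regret bound is in expectation. We take from them the use of strongly log-concave Gibbs measures. Mhaisen and Iosifidis (2026) study dynamic regret with switching costs, also in expectation.

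**Multi-armed bandits.** Dekel et al. (2014) use a different multi-scale process to prove a switching-cost lower bound. Gan (2026) improves on blocking by switching at random times inside blocks.

**Multi-scale methods.** Decompositions in the spirit of (1) appear in selective prediction (Drucker, 2013; Qiao and Valiant, 2019) and in pathwise trading (Vovk, 2008). Subsampling a telescoping sum is the basis of randomized multilevel estimation (Rhee and Glynn, 2015), and staking in proportion to wealth goes back to Kelly (1956). The walk in our lower bound is specified through its crossing tree, as in Jones and Shen (2004).

## 2 Preliminaries

### 2.1 Problem setup

The set $W\subset\mathbb R^d$ is compact and convex, with nonempty interior and diameter $D$. The losses $f_1,\dots,f_T$ are convex, $1$-Lipschitz and fixed before the game. The player sees $f_t$ after choosing $w_t$. We consider two cases.

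- In the *general convex case*, $D\le1$ and we set $\lambda=0$.
- In the *strongly convex case*, the losses are $1$-strongly convex and we set $\lambda=1$. This forces $D\le2$.

For Lipschitz constant $G$ and arbitrary $D$ or $\lambda$, the regret bounds scale by $GD$ and $G^2/\lambda$ respectively.

A player has *budget $S$* if $|\{t:w_{t+1}\ne w_t\}|\le S$ on every run. A player who exceeds $S$ switches with probability at most $\delta$ can be frozen after her $S$-th switch, which adds at most $\delta$ to her failure probability.

Logarithms are natural unless a base is given. The letters $c,C$ denote positive constants, absolute unless stated otherwise, whose values may change between occurrences.

### 2.2 Basic definitions and tools

A random variable $y$ is *$s$-subgaussian* if $\mathbb Ee^{zy}\le e^{z^2s^2/2}$ for all real $z$. It then has mean zero, satisfies $\|y\|:=(\mathbb Ey^2)^{1/2}\le s$, and obeys $\Pr(\pm y>r)\le e^{-r^2/2s^2}$.

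The following standard fact combines the log-Sobolev inequality for strongly log-concave measures with Herbst's argument (Bobkov and Ledoux, 2000; Ledoux, 2001).

**Lemma 1.** *Let $P$ have density proportional to $e^{-F}$ on $W$, where $F$ is $\sigma^{-2}$-strongly convex. If $f$ is $\ell$-Lipschitz, then $f-\mathbb E_Pf$ is $\ell\sigma$-subgaussian under $P$.*

**Lemma 2.** *If $y$ is $s$-subgaussian with $s\le1$, then*
$$\|(y-1)_+\|\le\sqrt2\,s\,e^{-1/(4s^2)},\qquad \log\mathbb Ee^{-y}\le\|y\|^2+Cs^2e^{-1/(4s^2)}.$$

*Proof.* For the first claim,
$$\mathbb E(y-1)_+^2\le\int_0^\infty2re^{-(1+r^2)/2s^2}dr=2s^2e^{-1/(2s^2)}.$$
For the second, put $z=-y$, so that $\log\mathbb Ee^z\le\mathbb E[e^z-1-z]$. We have $e^z-1-z\le z^2+z^2e^z\mathbf 1\{z>1\}$. By Hölder's inequality, the last term has expectation at most
$$(\mathbb Ez^8)^{1/4}(\mathbb Ee^{4z})^{1/4}\Pr(z>1)^{1/2}\le Cs^2e^{-1/(4s^2)}.\qquad\square$$

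### 2.3 Betting with few switches

Our main subroutine plays the following game. The rounds are divided into $B$ consecutive blocks. Block $b$ comes with a Hilbert space, a length $n_b$ and a number $\sigma_b>0$, all announced when it starts. In round $t$ of the block, the bettor chooses a vector $h_t$, sees a vector $x_t$ with $\|x_t\|\le\sigma_b$, and gains $\langle h_t,x_t\rangle$. The blocks and the vectors $x_t$ do not depend on the bettor's coins. For an interval $I$ inside a block, write $x_I=\sum_{t\in I}x_t$. In particular, $x_b$ is the sum over block $b$.

The subroutine has parameters $\varepsilon\in(0,1]$, an integer $L\ge1$, and $A>0$. We assume that every block satisfies $n_b\sigma_b\le A$ or $n_b=1$. Set
$$a=(1+\varepsilon)^L,\qquad a_k=2(1+\varepsilon)^{k-1},\qquad A_k=2^{-k}A,\qquad\rho=\varepsilon/16.$$
Let $L_b$ be the largest $k\in\{1,\dots,L\}$ with $A_k\ge\sigma_b$, or $0$ if there is none.

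**Cells.** Each block is partitioned online into nested intervals called cells, at levels $0,\dots,L_b$. The only level-$0$ cell is the block itself. The *children* of a level-$k$ cell are the level-$(k+1)$ cells that it contains.

After each round, examine the open cells from level $L_b$ down to level $1$. Call the open level-$k$ cell $I$ *ripe* if $\|x_I\|\ge A_k$, or if it has a ninth child and that child is ripe. If some cell is ripe, close the coarsest ripe cell and all finer open cells, and open new ones in the next round. All cells close when the block ends. The cells do not depend on the coins.

A cell of level $k\ge1$ is *eligible* if it is not the first child of its parent. For an eligible cell $I$, let $I^-$ be the part of its parent that precedes $I$.

> **Algorithm 1: SparseBet**
>
> Initialize reserves $Z_1=\dots=Z_L=1$. They carry over between blocks.
>
> 1. When an eligible level-$k$ cell $I$ opens in block $b$, draw $\xi_I\sim\mathrm{Bernoulli}(p_I)$ with fresh randomness, where
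> $$p_I=\min\Big\{1,\ \frac{|I^-|}{n_b}+\frac8{\rho Z_k}\Big\}.$$
> 2. In round $t$, let $h_t$ be the sum of $(\xi_I/p_I)\,a_kx_{I^-}$ over the open eligible cells $I$, where $k$ is the level of $I$.
> 3. When an eligible level-$k$ cell $I$ closes, update
> $$Z_k\leftarrow Z_k+\rho+\Big(\frac{\xi_I}{p_I}-1\Big)\frac{\langle x_{I^-},x_I\rangle}{4A_k^2}.$$

The guarantees of the subroutine are given by two lemmas, proved in Appendix B.

**Lemma 3.** *On every run, each $h_t$ is a nonnegative combination of earlier vectors from its block $b$, with coefficients summing to at most $2aLn_b$. Moreover,*
$$\sum_t\langle h_t,x_t\rangle\ \ge\ \sum_b\|x_b\|^2-a\sum_bn_b\sigma_b\big(2^{1-L}A+4\sigma_b\big).$$

**Lemma 4.** *For every $y>0$, the probability that $h_t$ changes more than $64LB+y$ times inside blocks is at most $(9^LB)^{L/2}\exp(-2^{-16}\varepsilon^2y)$.*

## 3 Lazy OCO with High Confidence

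Our algorithm holds a Gibbs measure fixed during each block, uses SparseBet to tilt it, and plays the mean of the tilted measure.

**Notation.** Fix $w_0\in W$ and parameters $\gamma,\mu>0$, and let
$$F_t(w)=\frac\mu2\|w-w_0\|^2+\sum_{i<t}f_i(w).$$

> **Algorithm 2: Lazy Tilted Gibbs**
>
> Run SparseBet with parameters $\varepsilon$, $L$ and $A=1/(6\gamma aL^{3/2})$, as follows.
>
> 1. If block $b$ starts in round $t$, let $P_b$ have density proportional to $e^{-\gamma F_t}$ on $W$, and use the Hilbert space $L^2(P_b)$. Set
> $$\sigma_b=\big(\gamma(\mu+\lambda(t-1))\big)^{-1/2},\qquad n_b=\max\{1,\lfloor A/\sigma_b\rfloor\}.$$
> The last block is shortened to end at $T$.
> 2. In each round $t$ of the block, receive $h_t$ and play
> $$w_t=\frac{\mathbb E_{w\sim P_b}\big[w\,(1-\gamma h_t(w))_+\big]}{\mathbb E_{w\sim P_b}\big[(1-\gamma h_t(w))_+\big]}.$$
> 3. Observe $f_t$ and pass $x_t=f_t-\mathbb E_{P_b}f_t$ to SparseBet.

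Lemma 1 gives $\|x_t\|\le\sigma_b$. The blocks and the functions $x_t$ are determined by the losses alone, so Lemmas 3 and 4 apply. The denominator in step 2 is at least $1$ because $h_t$ has mean zero. The decision changes only when the block or $h_t$ changes.

Write $V=\sum_bn_b\sigma_b$ and $U=\sum_bn_b\sigma_b^2$.

**Lemma 5.** *For any $S\ge2$, on every run of Algorithm 2,*
$$\mathcal R_T\le\frac{\mu D^2}2+\frac{DT}{S^2}+\frac{2d\log S}\gamma+C2^{-L}V+5a\gamma U.$$

*Proof.* Fix a round $t$ in block $b$, and put $y=\gamma h_t$ and $r=(y-1)_+$. If $n_b=1$, then $y=0$. Otherwise, by Lemmas 1 and 3, $y$ is subgaussian with parameter
$$2aL\gamma n_b\sigma_b\le2aL\gamma A=\frac1{3\sqrt L}.$$
Lemma 2 then gives $2\|r\|\le2^{-L}$. Since $(1-y)_+=1-y+r$ and $\|y\|\le1$, Jensen's inequality yields
$$f_t(w_t)\le\mathbb E_{P_b}f_t+\frac{-\langle y,x_t\rangle+\langle r,x_t\rangle}{1+\mathbb E_{P_b}r}\le\mathbb E_{P_b}f_t-\gamma\langle h_t,x_t\rangle+2^{-L}\sigma_b. \tag{2}$$

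Define $\Phi_t=-\gamma^{-1}\log\int_We^{-\gamma F_t}$. Across block $b$, this potential increases by
$$\sum_{t\in b}\mathbb E_{P_b}f_t-\gamma^{-1}\log\mathbb E_{P_b}e^{-\gamma x_b}.$$
The variable $\gamma x_b$ is $\gamma n_b\sigma_b$-subgaussian. If $n_b\sigma_b\le A$, Lemma 2 shows that
$$\gamma^{-1}\log\mathbb E_{P_b}e^{-\gamma x_b}\le\gamma\|x_b\|^2+C2^{-L}n_b\sigma_b.$$
Otherwise $n_b=1$, and the left side is at most $\gamma\sigma_b^2/2$. Summing over the blocks,
$$\sum_b\sum_{t\in b}\mathbb E_{P_b}f_t\le\Phi_{T+1}-\Phi_1+\gamma\sum_b\|x_b\|^2+C2^{-L}V+\gamma U/2. \tag{3}$$

Now sum (2) over $t$, and apply (3) and Lemma 3. The terms $\gamma\|x_b\|^2$ cancel. Since $\gamma aA\le1$, we obtain
$$\sum_tf_t(w_t)\le\Phi_{T+1}-\Phi_1+C2^{-L}V+5a\gamma U.$$

Finally, let $w^*$ minimize the total loss. Restrict the integral in $\Phi_{T+1}$ to $w^*+S^{-2}(W-w^*)$, and bound the integral in $\Phi_1$ by the volume of $W$. This gives
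$$\Phi_{T+1}-\Phi_1\le\sum_tf_t(w^*)+\frac{DT}{S^2}+\frac{\mu D^2}2+\frac{2d\log S}\gamma.\qquad\square$$

Both cases use the same tuning. Given $d\le S$, $\alpha\in[1/\log S,1/2]$ and a target $R>0$, set
$$L=\Big\lceil\log_2\frac{2S}d\Big\rceil,\quad\varepsilon=\frac\alpha2,\quad\mu=R,\quad\gamma=\frac{d\log S}R,\quad\Gamma=\frac{C_0\,a\sqrt d\,\log^3S}S, \tag{4}$$
where $C_0$ is a sufficiently large absolute constant. Note that $a\le e^{\varepsilon L}\le(4S/d)^\alpha\le2(S/d)^\alpha$.

**Lemma 6.** *Suppose that $S$ exceeds a suitable absolute constant and that $\gamma V\le3\sqrt{d\log S}/\Gamma$. Then Algorithm 2 with tuning (4) satisfies $\mathcal R_T\le C(R+T/S^2+a\gamma U)$ on every run. It makes more than $S$ switches with probability at most $e^{-c\alpha^2S}$.*

*Proof.* The hypothesis says that $\gamma V\le3S/(C_0a\log^{5/2}S)$. In particular $\gamma V\le S$, so $2^{-L}V\le d/\gamma\le R$. The regret bound now follows from Lemma 5.

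Every block except the last has $n_b\sigma_b\ge A/2$. Hence
$$B\le1+2V/A=1+12aL^{3/2}\gamma V.$$
Since $L\le C\log S$, we get $65LB\le S/2$ when $C_0$ and $S$ are large enough. Fewer than $B$ switches occur between blocks. By Lemma 4 with $y=S/2$, the total exceeds $S$ with probability at most
$$\exp\big(C\log^2S-2^{-19}\alpha^2S\big).$$
As $\alpha^2S\ge S/\log^2S$, this is at most $\exp(-2^{-20}\alpha^2S)$ for large $S$. $\square$

### 3.1 The general convex case

**Theorem 1.** *Let $S\ge2$, $d\le S\le\sqrt{dT}$ and $\alpha\in(0,1/2]$. In the general convex case, there is a player with budget $S$ such that, on every loss sequence, with probability at least $1-e^{-c\alpha^2S}$,*
$$\mathcal R_T\le C\,\frac{\sqrt d\,T}S\Big(\frac Sd\Big)^\alpha\log^3S.$$

*Proof.* For bounded $S$, a constant decision suffices, so assume that $S$ is large. We may also assume $\alpha\ge1/\log S$, since raising $\alpha$ to this value changes the regret bound by at most a factor $e$.

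Use (4) with $R=\Gamma T$. All blocks have $\sigma_b=(\gamma\mu)^{-1/2}$, so
$$\gamma V=T\sqrt{\gamma/\mu}=\frac{\sqrt{d\log S}}\Gamma,\qquad a\gamma U=\frac{aT}\mu=\frac a\Gamma.$$
The assumption $S^2\le dT$ gives $\Gamma^2T\ge a$, and hence $a\gamma U\le R$. Also $T/S^2\le R$. By Lemma 6, the regret is at most $C\Gamma T$ on every run, and the budget is exceeded with probability at most $e^{-c\alpha^2S}$. Freezing the player after her $S$-th switch completes the proof. $\square$

### 3.2 The strongly convex case

Here the Gibbs measures concentrate as time passes, and the blocks grow longer.

**Theorem 2.** *Let $S\ge2$, $d\le S\le\sqrt{dT}$ and $\alpha\in(0,1/2]$. In the strongly convex case, there is a player with budget $S$ such that, on every loss sequence, with probability at least $1-e^{-c\alpha^2S}$,*
$$\mathcal R_T\le C\,\frac{dT}{S^2}\Big(\frac Sd\Big)^{2\alpha}\log^6S.$$

*Proof.* As before, assume that $S$ is large and $\alpha\ge1/\log S$. Use (4) with $R=\Gamma^2T$. Then $R\ge T/S^2$ and $R\ge a\log S\ge1$.

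We have $\gamma A\le1$ and $1/\gamma\le R$. A block starting in round $t$ therefore has length at most
$$\max\Big\{1,\sqrt{(R+t-1)/\gamma}\Big\}\le R+t-1.$$
It follows that $\gamma\sigma_b^2\le2/(R+t'-1)$ for every round $t'$ of block $b$. Consequently,
$$\gamma V\le\sum_{t=1}^T\sqrt{\frac{2\gamma}t}\le3\sqrt{\gamma T}=\frac{3\sqrt{d\log S}}\Gamma,$$
and
$$a\gamma U\le\sum_{t=1}^T\frac{2a}{R+t-1}\le2a\big(1+\log(1+S^2)\big)\le CR.$$
Apply Lemma 6 and freeze the player after her $S$-th switch. $\square$

The small failure probability allows a union bound over the possible behaviors of an adversary, as in robust streaming (Ben-Eliezer et al., 2020).

**Corollary 1.** *Suppose the adversary may ask $b$ yes/no questions about the player's random seed, at any times, and may choose the losses according to the answers. Then Theorems 1 and 2 hold with failure probability $2^be^{-c\alpha^2S}$. In particular, for a small enough constant $c'$ and $b\le c'S/\log^2S$, the regret is $\widetilde O(\sqrt d\,T/S)$, respectively $\widetilde O(dT/S^2)$, with probability $1-e^{-\Omega(S/\log^2S)}$.*

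*Proof.* Fix the adversary's own randomness. It can then produce at most $2^b$ loss sequences, and we take a union bound over them. For the last claim, set $\alpha=1/\log S$ (bounded $S$ being trivial). $\square$

## 4 Lower Bounds

The tradeoff in Theorems 1 and 2 is optimal up to logarithmic factors in the regret and a constant factor in the exponent of the failure probability. The next two theorems are proved in Appendix A. In this section and in Appendix A, we fix $\alpha_0<1/2$ and allow $c,C$ to depend on $\alpha_0$ only.

**Theorem 3.** *Let $\alpha\in(0,\alpha_0]$, $d\le S$ and $T\ge CS^2/d$, and let $W\subset\mathbb R^d$ be a cube of diameter $1$. For every player with budget $S$, there is a sequence of $1$-Lipschitz linear losses on which*
$$\Pr\Big(\mathcal R_T\ge c\,\frac{\sqrt d\,T}S\Big(\frac Sd\Big)^\alpha\Big)\ge\frac c{S^4}\,e^{-C\alpha^2S}.$$

**Theorem 4.** *Under the same conditions on $\alpha,d,S,T$, there is a cube $W\subset\mathbb R^d$ with the following property. For every player with budget $S$, there is a sequence of $1$-Lipschitz quadratic losses with Hessian $I$ on which*
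$$\Pr\Big(\mathcal R_T\ge c\,\frac{dT}{S^2}\Big(\frac Sd\Big)^{2\alpha}\Big)\ge\frac c{S^4}\,e^{-C\alpha^2S}.$$

To combine the bounds, define in each of the two cases
$$\delta^*(R)=\sup_{W\subset\mathbb R^d}\ \inf_{\text{players with budget }S}\ \sup_{f_1,\dots,f_T}\Pr(\mathcal R_T>R).$$

**Corollary 2.** *Fix $d$ and $\alpha\in(0,\alpha_0]$. Let $R=T/S^{1-\alpha}$ in the general convex case and $R=T/S^{2-2\alpha}$ in the strongly convex case. For all sufficiently large $S$ and all $T\ge CS^2$,*
$$e^{-C\alpha^2S}\le\delta^*(R)\le e^{-c\alpha^2S}.$$

*Proof.* For the upper bound, apply Theorems 1 and 2 with $\alpha/2$. For the lower bound, let $\alpha_1=(\alpha_0+1/2)/2$. Apply Theorems 3 and 4 with $\alpha_1$ in place of $\alpha_0$ and with exponent $\min\{2\alpha,\alpha_1\}>\alpha$. For large $S$, the slack in the exponents absorbs the constants, the logarithms, the powers of $d$ and the factor $S^{-4}$. $\square$

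## Appendix A. Lower Bounds – Proofs

### A.1 A walk with momentum at every scale

Put $\beta=2(1-4^{-\alpha})$ and $q=1/(2-\beta)$. Then $0<\beta\le3\alpha$, and $\beta$ is bounded away from $1$ in terms of $\alpha_0$.

We define random sequences of $\pm1$ steps called *crossings*. A level-$0$ crossing with sign $s$ is the single step $s$. A level-$(j+1)$ crossing with sign $s$ is a concatenation of pairs of level-$j$ crossings. Independently of the earlier pairs, each pair has signs

- $(s,s)$ with probability $q$, in which case it is the last pair;
- $(+,-)$ or $(-,+)$ with probability $(1-q)/2$ each.

Given their signs, the subcrossings are independent.

A level-$j$ crossing with sign $s$ has sum $s2^j$, and it ends the first time its partial sum reaches $\pm2^j$. Its decomposition into subcrossings can thus be read online from its steps. Its expected length is $(2/q)^j=4^{(1-\alpha)j}$.

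Let $\mathbb P_{j,b}$ be the law of a level-$j$ crossing whose sign is random with mean $b$.

**Lemma 7.** *Under $\mathbb P_{j,b}$ with $|b|\le\beta$, the following hold.*

1. *When a subcrossing of any level $i$ begins, its conditional law given the past is $\mathbb P_{i,b'}$ for some $|b'|\le\beta$.*
2. *At any time, the conditional expectation of the sum of the remaining steps has absolute value at most $5\beta2^j$.*

*Proof.* For the first claim it suffices, by iteration, to treat $i=j-1$. Completed nonfinal pairs carry no information about $s$. The sign of the first member of a pair therefore has conditional mean $qb$. Given that this sign is positive, the second sign has mean
$$\frac{q(1+b)-(1-q)}{q(1+b)+(1-q)}=\frac{\beta+b}{2-\beta+b}\in[0,\beta].$$
The negative case is symmetric. Given its sign, a subcrossing is independent of the past, which proves the first claim.

The second claim is clear for $j=0$. For $j\ge1$, the rest of the current level-$(j-1)$ subcrossing contributes at most $5\beta2^{j-1}$, by induction and the first claim. Each later subcrossing has conditional mean at most $\beta2^{j-1}$ in absolute value when it begins. The expected number of later subcrossings is at most $1+2/q\le5$. The total is at most $5\beta2^j$. $\square$

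### A.2 General convex losses

*Proof of Theorem 3.* We work on $[-1,1]^d$ and rescale at the end. Let $J=\lceil S/d\rceil$ and $M=dJ\in[S,2S]$. Choose the integer $L$ with $1600\sqrt J\le2^L<3200\sqrt J$, and set
$$H=2^{L+1}\sqrt J,\qquad\zeta=\frac{(1-\beta^2)^{1600}}{64},\qquad n=\Big\lceil\frac{4^{(1-\alpha)L}}\zeta\Big\rceil,\qquad m=\Big\lfloor\frac T{Mn}\Big\rfloor.$$
Then $n\le CJ^{1-\alpha}$. The assumption on $T$ ensures $m\ge1$, so $m\ge T/(2Mn)$.

**The loss distribution.** Treat the coordinates one after another, giving each $J$ *stages* of $n$ *steps*. A step of value $x\in\{-1,0,1\}$ for coordinate $\ell$ consists of $m$ rounds with loss $w\mapsto-xw_\ell$. Leftover rounds have zero loss. Let $X_\ell$ be the running sum of the steps for coordinate $\ell$.

If $|X_\ell|\ge H$ when a stage begins, the stage is *void* and all its steps are zero. Otherwise its steps are a fresh sample from $\mathbb P_{L,0}$, padded with zeros or cut off to have length $n$. Call the stage *bad* if the sample is cut off.

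Let $\mathbb P$ denote the law of the resulting $Mn$ steps. By Markov's inequality, each stage is bad with conditional probability at most $\zeta$. So the event $\mathcal B$ that more than $M/2$ stages are bad satisfies
$$\mathbb P(\mathcal B)\le2^M\zeta^{M/2}=4^{-M}(1-\beta^2)^{800M}. \tag{5}$$

Fix a deterministic player with budget $S$. Replace her decisions within each step by her decision in its first round. This creates no additional switches and changes her loss on any prefix by at most $2mS$. Let $r_\tau$ be the regret of the modified player on the first $\tau$ steps, divided by $m$.

**A reference strategy.** In a nonvoid stage for coordinate $\ell$, let $u\in[-1,1]$ be the value of $X_\ell/H$ at the start of the stage. In each of its steps, let $v=w_\ell-u\in[-2,2]$. Then
$$r_\tau=r_\tau^{\rm ref}-\sum_{\text{steps up to }\tau}vx, \tag{6}$$
where $r^{\rm ref}_\tau$ is the regret, divided by $m$, of playing $u$.

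If $Y_1,Y_2,\dots$ are the stage sums so far for coordinate $\ell$, including any partial stage, then by (1) this coordinate contributes
$$|X_\ell|-\frac{X_\ell^2}{2H}+\sum_i\frac{Y_i^2}{2H}\ \ge\ \frac{|X_\ell|}4+\sum_i\frac{Y_i^2}{2H}$$
to $r^{\rm ref}_\tau$. The inequality uses $|X_\ell|\le H+2^L\le3H/2$. In particular, $r^{\rm ref}_\tau\ge0$ at all times.

At the end of the game, a coordinate with a void stage contributes at least $H/4$. For any other coordinate, each stage that is not bad contributes $4^L/(2H)=H/(8J)$. Hence
$$r^{\rm ref}_{Mn}\ge\frac H{8J}\cdot\frac M2\ge200M\qquad\text{outside }\mathcal B. \tag{7}$$

**A change of measure.** A *segment* is a maximal run of nonzero steps, within one stage, on which the modified player's decision is constant. There are at most $S+M\le2M$ segments. Their endpoints are stopping times, and $v$ is constant on each.

The *level* of a segment is the largest $i\in\{0,\dots,L\}$ with $\beta|v|2^i\le2$. It is known when the segment begins. If $i<L$, then
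$$1<\beta|v|2^i\le2. \tag{8}$$

We define a second law $\mathbb Q$, which depends on the player. Whenever a level-$i$ crossing begins during a segment of level $i<L$, we *attack* it. This means that its steps are drawn from the conditional probabilities of $\mathbb P_{i,-\beta\,\mathrm{sign}(v)}$ until the crossing or the segment ends, whichever comes first. We make at most $K=200M$ attacks. Every other step is drawn from the conditional probabilities of $\mathbb P$ given the history.

Let $\tau$ be the time just before a $(K+1)$-st attack would begin, or $Mn$ if that never happens. Let $N$ be the number of attacks made.

By Lemma 7, an attacked crossing has conditional law $\mathbb P_{i,b}$ under $\mathbb P$, with $|b|\le\beta$. For $b'=\pm\beta$, the likelihood ratio of $\mathbb P_{i,b'}$ to $\mathbb P_{i,b}$ depends only on the sign of the crossing. Its second moment is
$$1+\frac{(b-b')^2}{1-b^2}\le\frac{1+3\beta^2}{1-\beta^2}\le(1-\beta^2)^{-4}.$$
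Stopping early replaces this ratio by a conditional expectation, which cannot increase its second moment. The attacks occupy disjoint time intervals, so conditioning on them in turn gives
$$\mathbb E_{\mathbb P}\Big(\frac{d\mathbb Q}{d\mathbb P}\Big)^2\le\chi:=(1-\beta^2)^{-800M}.$$
By Cauchy–Schwarz,
$$\mathbb Q(E)^2\le\chi\,\mathbb P(E)\qquad\text{for every event }E. \tag{9}$$
Together with (5), this yields $\mathbb Q(\mathcal B)\le1/2$.

**Regret under $\mathbb Q$.** Up to time $\tau$, each segment consists of an initial unattacked piece, possibly empty, followed by attacks. If the segment has level $i$, its initial piece lies inside a single level-$i$ crossing. When $i=L$, this piece is the whole segment.

The sum over the initial piece equals the remaining sum of that crossing at the start of the piece, minus the remaining sum at its end, where we imagine the crossing continued under its original law. By Lemma 7, the conditional expectation of $\sum vx$ over this piece is at most $10\beta|v|2^i\le20$.

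If an attacked crossing were run to completion, the conditional expectation of $\sum vx$ over it would be $-\beta|v|2^i<-1$, by (8). If it is interrupted, the omitted part has conditional expectation at most $5\beta|v|2^i\le10$ in absolute value. Each segment contains at most one interrupted attack. Summing over all pieces,
$$\mathbb E_{\mathbb Q}\sum_{\text{steps up to }\tau}vx\le30\cdot2M-\mathbb E_{\mathbb Q}N.$$

If $\tau<Mn$, then $N=200M$. If $\tau=Mn$ and $\mathcal B$ does not occur, then (7) applies. So $r_\tau^{\rm ref}+N\ge200M$ outside $\mathcal B$, and this quantity is always nonnegative. By (6),
$$\mathbb E_{\mathbb Q}r_\tau\ge100M-60M=40M.$$
Since $r_\tau\le2Mn$, it follows that $\mathbb Q(r_\tau\ge20M)\ge10/n$. By (9),
$$\mathbb P(r_\tau\ge20M)\ge\frac{100}{\chi n^2}.$$

**The oblivious adversary.** Draw the steps from $\mathbb P$. Independently draw a uniform index in $\{0,\dots,Mn\}$, and set all steps after this index to zero. This distribution does not depend on the player.

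The probability that the index equals $\tau$ and that $r_\tau\ge20M$ is at least
$$\frac1{\chi Mn^3}\ge\frac c{S^4}\,e^{-C\alpha^2S}.$$
Here we used $n\le CS$ and $\log\frac1{1-\beta^2}\le C\alpha^2$. On this event, the original player has regret at least
$$20mM-2mS\ge18mM\ge9T/n.$$
Scaling the cube to diameter $1$ divides the regret by $2\sqrt d$, leaving at least
$$\frac{cT}{\sqrt d\,J^{1-\alpha}}\ \ge\ c\,\frac{\sqrt d\,T}S\Big(\frac Sd\Big)^\alpha.$$
For a randomized player, average over her random seed. Some fixed loss sequence then attains the stated probability. $\square$

### A.3 Strongly convex losses

*Proof of Theorem 4.* Let $W_0$ be the cube of diameter $1$ centered at the origin, and write the regret threshold of Theorem 3 as $\eta T$. We have $\eta\le1$, because regret on $W_0$ never exceeds $T$.

Take $W=\eta W_0$. Given $1$-Lipschitz linear losses $\ell_t$, let
$$f_t(w)=\tfrac12\|w\|^2+\tfrac12\ell_t(w).$$
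These losses have Hessian $I$ and are $1$-Lipschitz on $W$.

A player $(w_t)$ for the losses $f_t$ induces a player $(w_t/\eta)$ for the losses $\ell_t$ on $W_0$, with the same budget. The quadratic term lies in $[0,\eta^2/8]$ on $W$. So whenever the induced player has regret at least $\eta T$, the original player has regret at least
$$\frac{\eta^2T}2-\frac{\eta^2T}8=\frac{3\eta^2T}8.$$
The claim follows from Theorem 3. $\square$

## Appendix B. Betting with Few Switches

We first record some properties of the cells. If $L_b=0$, then $\sigma_b>A/2$, so $n_b=1$ and no bet is placed. Now suppose $L_b\ge1$, so that $n_b\sigma_b\le A$.

Every child other than the last was ripe when it closed. By induction from the finest level, a ripe level-$k$ cell $I$ satisfies $|I|\sigma_b\ge A_k$. A block therefore has at most three children. Every other cell has at most nine, by construction.

For a cell $I$ of level $k\ge1$ we have
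$$\|x_I\|\le A_k+\sigma_b\le2A_k,\qquad\text{and, if $I$ is eligible,}\quad\|x_{I^-}\|\le A_{k-1}=2A_k. \tag{10}$$
The first bound holds because $I$ was not ripe before its last round. The second holds because the parent was not ripe when $I$ opened or, for $k=1$, because $n_b\sigma_b\le A$.

Next consider one update of a reserve, from $Z$ to $Z'=Z+\rho+\nu$, where
$$\nu=\Big(\frac{\xi_I}{p_I}-1\Big)g_I,\qquad g_I=\frac{\langle x_{I^-},x_I\rangle}{4A_k^2}.$$
The number $g_I$ does not depend on the coins, and $|g_I|\le1$ by (10). If $p_I=1$, then $\nu=0$. Otherwise $1<1/p_I\le\rho Z/8$. In both cases, conditionally on the earlier coins of this level,
$$\mathbb E\nu=0,\qquad|\nu|\le\rho Z/8,\qquad\mathbb E\nu^2\le\rho Z/8. \tag{11}$$
If $p_I=1$, then $Z'\ge Z$. If $p_I<1$, then $Z>8/\rho$ and $Z'\ge Z/2$. Thus **every reserve is always at least $1$.**

*Proof of Lemma 3.* An eligible cell $I$ contributes total coefficient at most $a_k|I^-|/p_I\le a_kn_b\le2an_b$ to $h_t$. At most $L$ such cells are open at once, which proves the first claim.

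For the second claim, fix a block $b$. Let $Q_k$ be the sum of $\|x_I\|^2$ over its level-$k$ cells, so that $Q_0=\|x_b\|^2$. Applying (1) to the children of each cell gives
$$\sum_{\text{eligible }I\text{ of level }k}\langle x_{I^-},x_I\rangle=\tfrac12(Q_{k-1}-Q_k).$$
The gain in this block, if every bet were placed at its unenlarged stake, would therefore be
$$G_b:=\sum_{k=1}^{L_b}\frac{a_k}2(Q_{k-1}-Q_k)=Q_0+\frac\varepsilon2\sum_{k=1}^{L_b}a_kQ_k-(1+\varepsilon)^{L_b}Q_{L_b}. \tag{12}$$

Let $N_k$ be the number of eligible level-$k$ cells in the block, with $N_{L_b+1}=0$. This is also the number of level-$k$ cells that are not last children. Each of the latter is ripe, so it either has $\|x_I\|\ge A_k$ or has eight eligible children. Hence
$$N_k\le\frac{Q_k}{A_k^2}+\frac{N_{k+1}}8.$$
Multiply by $a_kA_k^2$, use $a_kA_k^2\le4a_{k+1}A_{k+1}^2$, and sum over $k$. This yields
$$\sum_{k=1}^{L_b}a_kA_k^2N_k\le2\sum_{k=1}^{L_b}a_kQ_k. \tag{13}$$

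The actual gain from an eligible level-$k$ cell is
$$\frac{\xi_I}{p_I}a_k\langle x_{I^-},x_I\rangle=a_k\langle x_{I^-},x_I\rangle+4a_kA_k^2\,(Z'-Z-\rho).$$
Sum this over all cells in all blocks. At each level the increments $Z'-Z$ telescope to a nonnegative number, because the reserve starts at $1$ and never falls below $1$. Therefore
$$\sum_t\langle h_t,x_t\rangle\ge\sum_b\Big(G_b-4\rho\sum_{k=1}^{L_b}a_kA_k^2N_k\Big)\ge\sum_b\big(\|x_b\|^2-aQ_{L_b}\big),$$
where $N_k$ and $Q_k$ refer to block $b$. The last step uses (12), (13) and $8\rho=\varepsilon/2$.

It remains to bound $Q_{L_b}$. If $L_b=0$, then $Q_0\le\sigma_b^2$. Otherwise, (10) gives
$$Q_{L_b}\le2A_{L_b}\sum_{I\text{ of level }L_b}\|x_I\|\le2A_{L_b}n_b\sigma_b,$$
and $A_{L_b}\le2^{-L}A+2\sigma_b$ by the definition of $L_b$. $\square$

*Proof of Lemma 4.* Put $\theta=\rho^2/64=2^{-14}\varepsilon^2$. Consider one reserve update, and let $z=(\rho+\nu)/Z$. By (11), $z\ge-1/2$, so
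$$\frac Z{Z'}=\frac1{1+z}\le\min\{2,\ 1-z+2z^2\}.$$
Using (11), $Z\ge1$ and $\rho\le1/16$, we obtain the conditional bound
$$\mathbb E\frac Z{Z'}\le1-\frac\rho Z+\frac{2\rho^2}{Z^2}+\frac\rho{4Z}\le1-\frac\rho{2Z}.$$
Since $e^\theta-1\le2\theta$, it follows that
$$\mathbb E\Big[e^{\theta\xi_I}\frac Z{Z'}\Big]\le1-\frac\rho{2Z}+4\theta\Big(\frac{|I^-|}{n_b}+\frac8{\rho Z}\Big)=1+4\theta\frac{|I^-|}{n_b}. \tag{14}$$

Each cell has at most eight eligible children, and the cells of any one level partition the block. Hence the fractions $|I^-|/n_b$ sum to at most $8$ per level and block.

Let $H_k$ be the total number of level-$k$ cells with $\xi_I=1$, and let $Z_k$ now denote the final reserve. Iterating (14) gives
$$\mathbb E\big[e^{\theta H_k}/Z_k\big]\le e^{32\theta B}.$$
Each update raises the reserve by $\rho$ in expectation, and there are at most $9^LB$ updates. Thus $\mathbb EZ_k\le1+\rho\,9^LB\le9^LB$. By Cauchy–Schwarz,
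$$\mathbb Ee^{\theta H_k/2}\le\Big(\mathbb E\big[e^{\theta H_k}/Z_k\big]\;\mathbb EZ_k\Big)^{1/2}\le e^{16\theta B}(9^LB)^{1/2}.$$

The cells are deterministic, and each level has its own coins and its own reserve. So $H_1,\dots,H_L$ are independent, and Markov's inequality gives
$$\Pr\Big(\sum_kH_k>32LB+\frac y2\Big)\le(9^LB)^{L/2}e^{-\theta y/4}.$$
Inside a block, $h_t$ changes only when a cell with $\xi_I=1$ opens or closes. There are therefore at most $2\sum_kH_k$ such changes, which completes the proof. $\square$
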